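# What the Uniform Random Time Buys: First-Order Total Variation Bounds for Randomized (Splitting) Langevin Monte Carlo with Discontinuous Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized splitting Langevin Monte Carlo (RSLMC) algorithm of Wang and Yang applies one gradient kick to a Brownian path at a uniformly distributed time in each step. We ask what the uniform law achieves, and which distribution the algorithm samples. Let the potential $U$ be a function with Lipschitz gradient plus an arbitrary Lipschitz function. Under dissipativity and a log-Sobolev inequality, we prove a uniform-in-time total variation bound $O(\sqrt d\,h\log^2(1/h))$ for RSLMC and for the randomized midpoint algorithm RLMC. Every other law of the evaluation times, including those of the Euler, midpoint and Heun schemes, has worst-case error at least of order $\sqrt h$. We also show, with no further regularity, that the invariant law of RSLMC is within $o(h)$ of the Gibbs measure of $U+\frac h4|\nabla U|^2$. One final rejection step therefore removes the first-order bias. When the Lipschitz part is convex, this gives every order below $3/2$.

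**Keywords:** Langevin dynamics, randomized splitting, discontinuous drift, total variation, modified potential

## 1 Introduction

A standard way to sample from $\pi(dx)\propto e^{-U(x)}dx$ on $\mathbb R^d$ is to discretize the Langevin diffusion
$$dX_t=-\nabla U(X_t)\,dt+dB_t,\qquad B=\sqrt2\,W,\tag{1.1}$$
where $W$ is a standard Brownian motion. The Euler scheme gives Langevin Monte Carlo (LMC). This paper concerns two randomized alternatives, applied to potentials whose gradient need not be continuous.

### 1.1 The role of randomization in RLMC and RSLMC

Fix a stepsize $h$, and let $\tau_1,\tau_2,\dots$ be uniform on $(0,1)$, independent of each other and of $W$. Wang and Yang [1] study the process
$$\begin{aligned}Y^\tau_{n+1}&=Y_n-\ell\,\tau_{n+1}h\nabla U(Y_n)+B_{(n+\tau_{n+1})h}-B_{nh},\\ Y_{n+1}&=Y_n-h\nabla U(Y^\tau_{n+1})+B_{(n+1)h}-B_{nh}.\end{aligned}\tag{1.2}$$
The choice $\ell=1$ is RLMC [2]. The choice $\ell=0$ is their algorithm RSLMC, which needs one gradient per step. For a Lipschitz gradient, they obtain the $\mathcal W_2$ error $O(\sqrt d\,h)$ under dissipativity and a log-Sobolev inequality (LSI). Altschuler and Chewi [3] prove a corresponding relative entropy bound for RLMC.

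Later work casts doubt on the need for randomization. For smooth, strongly convex potentials, LMC already has $\mathcal W_2$ bias $O(\sqrt d\,h)$ [4], and the deterministic Heun scheme has bias $O(\sqrt d\,h^{3/2})$ [5].

Known rates are lower when the gradient jumps. Bencheikh and Jourdain [6] prove order $1/2$ in total variation for the Euler scheme with bounded measurable drift. They reach order one, up to a logarithm, only under a condition on the divergence of the drift. Johnston et al. [7] obtain Wasserstein orders below $1/2$ for semiconvex potentials. Xin and Zhang [8] obtain order $3/4$ for a smoothed scheme under strong convexity. This leads to three questions.

**(Q1)** *Do RSLMC and RLMC keep the rate $\sqrt d\,h$ when $\nabla U$ has no continuity at all?*

**(Q2)** *Which distribution does RSLMC sample, to first order in $h$?*

**(Q3)** *Would another law of $\tau$ do as well?*

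### 1.2 Contributions of this work

- We prove the total variation bound $\widetilde O(\sqrt d\,h)$ for both algorithms, allowing an arbitrary Lipschitz term in $U$ (Theorem 3.1). This doubles the order known for the Euler scheme at this regularity.
- We identify the first-order bias of RSLMC for every such potential (Theorem 3.3). It involves no second derivative of $U$, and one extra gradient evaluation removes it (Corollary 3.4).
- We show that a non-uniform law of the evaluation times limits the order to $1/2$ (Theorem 3.5).

These results concern explicit discretizations of (1.1). Samplers with proximal oracles and a rejection mechanism in every iteration can reach accuracy $\epsilon$ at cost polylogarithmic in $1/\epsilon$ [9, 10].

Several tools are borrowed. We use the telescoping argument of Talay and Tubaro [11] and a Poisson equation, as in [12] and, in discrete form, [4]. Lemma 4.3 ends with a commutator estimate of DiPerna–Lions type [13]. Expansions of invariant laws are classical for smooth potentials [11, 14], and $U+\frac h4|\nabla U|^2$ is known as the modified loss of gradient descent [15]. What is new in Theorem 3.3 is that this formula holds in total variation without smoothness.

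Section 2 treats the diffusion and Section 3 states the results. Sections 4 and 5 contain the proofs, Section 6 gives examples, and Section 7 concludes.

## 2 Ergodicity and smoothing of the Langevin dynamics with discontinuous drift

### 2.1 Notation

We write $\|\eta\|_{TV}=\sup_{|f|\le1}|\eta(f)|$ and identify $\pi$ with its density. For matrices, $|A|$ and $A:A'$ denote the Hilbert–Schmidt norm and inner product. Set
$$w(x)=\sqrt d+|x|,\qquad \bar w=w+hw^2,\qquad\Lambda=\log(1/h),\qquad[g]=\|\nabla g\|_\infty+\|\nabla^2g\|_\infty .$$
The transition kernel of (1.2) is $Q$, and $H_tf(x)=\mathbb Ef(x+B_t)$ is the heat semigroup.

### 2.2 Exponential ergodicity and gradient estimates

**Assumption A1.** $U=V+R$, where $v=-\nabla V$ is $L$-Lipschitz, $|v(0)|\le L\sqrt d$, and $R$ is $G$-Lipschitz.

Fix a Borel version $r$ of $-\nabla R$ with $|r|\le G$, and put $b=v+r=-\nabla U$.

**Assumption A2.** There are $\mu,\mu'>0$ with $x\cdot\nabla U(x)\ge\mu|x|^2-\mu'd$ for all $x$.

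**Assumption A3.** $\pi(f^2\log f^2)\le\rho\,\pi(|\nabla f|^2)$ for all $f\in C^1_b$ with $\pi(f^2)=1$.

For $R=0$ these are the assumptions of [1]. In Sections 2, 3.1 and 4, the constants $C$ and $h_0\le1/3$ depend only on $L,G,\mu,\mu',\rho$ and the constant $\sigma$ of Theorem 3.1.

We may assume that $V$ is smooth, with bounded derivatives of every order $\ge2$. Indeed, mollify $V$ at scale one and move the difference, which is $L$-Lipschitz, into $R$. This leaves $b$ unchanged.

Let $P_t$ be the semigroup of (1.1), which is well posed in law by Girsanov's theorem and reversible for $\pi$. Let $S_t$ be the semigroup with drift $v$. For each of the drifts $0,v,b$, the diffusion started at $x$ satisfies
$$\mathbb E|X_t-x|^2\le Ct\,w(x)^2,\qquad \mathbb E\,w(X_t)^2\le Cw(x)^2,\qquad t\le3.\tag{2.1}$$
By A2, $\pi$ has Gaussian decay. The identity $\pi(x\cdot\nabla U)=d$ then gives $\pi(w^2)\le Cd$.

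**Proposition 2.1.** *For $t\ge0$, $\ \|\delta_xP_t-\pi\|_{TV}\le Cw(x)e^{-2t/\rho}$.*

*Proof.* Let $X$ start at $x$. The process $X_t+(1-t)(y-x)$ starts at $y$ and equals $X_1$ at time one. Its drift differs from $b$ by at most $(1+L)|x-y|+2G$. Girsanov's theorem gives $\mathrm{KL}(\delta_xP_1\,|\,\delta_yP_1)\le C(1+|x-y|^2)$, and convexity gives $\mathrm{KL}(\delta_xP_1\,|\,\pi)\le Cw(x)^2$. Under A3, relative entropy decays as $e^{-4t/\rho}$ [16, Theorem 5.2.1]. Pinsker's inequality finishes the proof. ∎

**Lemma 2.2.** *Let $0<t\le3$ and $T\in\{H,S\}$. Then*
$$|\nabla T_tf|^2\le C\,T_t|\nabla f|^2,\qquad|\nabla T_tf|^2\le Ct^{-1}\,T_t|f|^2,\tag{2.2}$$
*also for vector-valued $f$, and*
$$\|\nabla^2T_tf\|_\infty\le C\min\{t^{-1/2}\|\nabla f\|_\infty,\ t^{-1}\|f\|_\infty\}.\tag{2.3}$$
*On Borel functions of polynomial growth,*
$$\begin{gathered}S_t-H_t=\int_0^tS_{t-u}(v\cdot\nabla H_u)\,du,\qquad P_t-H_t=\int_0^tP_{t-u}(b\cdot\nabla H_u)\,du,\\ P_t-S_t=\int_0^tP_{t-u}(r\cdot\nabla S_u)\,du.\end{gathered}\tag{2.4}$$
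*If $|f|\le w^k$ with $k\in\{0,1\}$, then*
$$|\nabla P_tf|\le Ct^{-1/2}w^k,\qquad P_tf=S_tf+\int_0^tS_{t-u}(r\cdot\nabla P_uf)\,du.\tag{2.5}$$

*Proof.* The estimates (2.2) are the gradient bound and the reverse local Poincaré inequality under $\nabla^2V\succeq-LI$ [16, Theorem 4.7.2], summed over components.

Differentiating the backward equation gives
$$\nabla S_tf=S_t\nabla f+\int_0^tS_{t-u}(\nabla v\,\nabla S_uf)\,du.$$
Applying (2.2) to these vector fields gives the first bound in (2.3). The second follows from $S_t=S_{t/2}S_{t/2}$. The case $T=H$ is the case $v=0$.

Itô's formula gives (2.4). Iterating its last identity expands $P_tf$ in a series. By (2.1) and (2.2), the gradient of the term containing $n$ factors $r$ is at most $C^{n+1}t^{(n-1)/2}w^k/\Gamma(\frac{n+1}2)$. Summing gives the bound in (2.5), and regrouping the series gives the identity. ∎

## 3 Main results

### 3.1 Non-asymptotic error bounds for R(S)LMC

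**Theorem 3.1.** *Assume A1–A3. Let $\ell\in\{0,1\}$ and $\nu(|x|^2)\le\sigma d$. For all $h\le h_0$ and $n\ge0$,*
$$\|\nu Q^n-\pi\|_{TV}\le C\sqrt d\,h\log^2(1/h)+C\sqrt d\,e^{-nh/\rho}.$$

Choosing $h$ to be a small multiple of $\epsilon/(\sqrt d\log^2(d/\epsilon))$ gives the mixing time.

**Corollary 3.2.** *Both algorithms reach total variation accuracy $\epsilon\le1/2$ in $O(\sqrt d\,\epsilon^{-1}\log^3(d/\epsilon))$ steps.*

| Reference | Algorithm | Gradient | Setting | Metric | Error |
|---|---|---|---|---|---|
| [4] | LMC | Lipschitz | strongly convex | $\mathcal W_2$ | $O(\sqrt d\,h)$ |
| [1] | R(S)LMC | Lipschitz | LSI, dissipative | $\mathcal W_2$ | $O(\sqrt d\,h)$ |
| [3] | RLMC | Lipschitz | LSI | $\sqrt{\mathrm{KL}}$ | $\widetilde O(\sqrt d\,h)$ |
| [8] | smoothed LMC | A1, $R$ convex | strongly convex | $\mathcal W_2$ | $\widetilde O(h^{3/4})$ |
| [6] | Euler | bounded measurable drift | finite time | TV | $O(h^{1/2})$ |
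| Theorem 3.1 | R(S)LMC | A1 | LSI, dissipative | TV | $\widetilde O(\sqrt d\,h)$ |

*Table 1. Error bounds for Langevin discretizations. The dimension is suppressed for [6, 8].*

### 3.2 The modified potential of RSLMC

Let $\|\cdot\|_q$ be the norm of $L^q(e^{-|x|}dx)$, and define
$$\omega_q(\delta)=\sup_{|z|\le\delta}\|b(\cdot+z)-b\|_q,\qquad\hat\pi_h\propto\exp\Big(-U-\frac h4|\nabla U|^2\Big).$$
Translations are continuous in $L^q$, so $\omega_q(\delta)\to0$ as $\delta\to0$ under A1 alone.

**Theorem 3.3.** *Assume A1–A3. Let $\ell=0$, $q\in(1,2]$ and $\varepsilon\in(0,\frac12)$. For small $h$, RSLMC has a unique invariant law $\pi_h$, and*
$$\|\pi_h-\hat\pi_h\|_{TV}\le C\big(h\,\omega_q(\sqrt h)+h^{3/2-\varepsilon}\big)=o(h).$$
*Here $C$ and the threshold for $h$ depend on $U,d,q,\varepsilon$. In particular,*
$$\lim_{h\to0}h^{-1}\|\pi_h-\pi\|_{TV}=\tfrac14\,\pi\Big(\big||\nabla U|^2-\pi(|\nabla U|^2)\big|\Big).\tag{3.1}$$

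**Corollary 3.4.** *Draw $Y\sim\pi_h$ and accept it with probability $\min\{1,\frac12e^{h|\nabla U(Y)|^2/4}\}$. The accepted sample has total variation error $o(h)$.*

*If $R$ is a difference of convex Lipschitz functions, the error is $O(h^{3/2-\varepsilon})$ for every $\varepsilon>0$. In that case, for fixed $U$ and a fixed starting point, accuracy $\epsilon$ costs $O(\epsilon^{-a})$ expected gradient evaluations for every $a>2/3$.*

### 3.3 Necessity of the uniform law

Consider any scheme whose step from $x$ is
$$x+h\sum_{i=1}^Ic_i\,b(Z_{\tau^ih})+B_h,\qquad Z_s=x+\ell s\,b(x)+B_s.\tag{3.2}$$
The weights $c_i\ge0$ sum to one. The nodes $\tau^i\in[0,1]$ may be random and are independent of $B$. Neither the weights nor the law of the nodes depend on $h$. Put $\kappa=\sum_ic_i\,\mathrm{Law}(\tau^i)$. The Euler, midpoint and Heun schemes have $\kappa=\delta_0$, $\delta_{1/2}$ and $\frac12(\delta_0+\delta_1)$.

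**Theorem 3.5.** *Let $\widetilde Q$ be the kernel of (3.2), and suppose that $\kappa$ is not uniform. There is $c>0$ for which the following hold, with $C^1$ potentials on $\mathbb R$ satisfying A1–A3 for $L=G=1$, $\mu=\mu'=\frac12$ and $\rho=6$.*

1. *For every small $h$, there is a potential such that $\limsup_n\|\nu\widetilde Q^n-\pi\|_{TV}\ge c\sqrt h$ for all $\nu$.*
2. *There is a single potential for which this upper limit is at least $c\sqrt h/\log^2(1/h)$ along a sequence $h\to0$.*

### 3.4 Technical overview

**Step 1.** Averaging over a uniform kick time reproduces exactly the term of $P_h$ that is linear in $b$. Any other law misses it at spatial frequency $h^{-1/2}$, which gives Theorem 3.5.

**Step 2.** The term quadratic in $r$ still has size $h^{3/2}$ per step (Lemma 4.2). On its own, this would give only order $1/2$.

**Step 3.** Because $r$ is a gradient, that term gains a factor $\sqrt h$ when integrated against $\pi$ (Lemma 4.3).

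**Step 4.** Replacing $\pi$ by the law of the algorithm costs about $\sqrt h$ times the error being estimated (Lemma 4.5). Using the resulting inequality twice gives order one.

## 4 Proofs of the non-asymptotic error bounds

We assume $h\sqrt d\le1$, since Theorem 3.1 is otherwise trivial. Write $\nu_k=\nu Q^k$, $e_k=\|\nu_k-\pi\|_{TV}$ and $n_1=\lceil1/h\rceil$. With $Z_s$ as in (3.2), let $H_s^\ell f(x)=\mathbb Ef(Z_s)$.

### 4.1 Moments and one-step errors

**Lemma 4.1.** *For $h\le h_0$, $\ Q|x|^2\le(1-\mu h)|x|^2+Cdh$. Consequently $\sup_k\nu_k(\bar w)\le C\sqrt d$.*

*Proof.* The vector $\delta=b(Z_{\tau h})-b(x)$ has $L^2$ norm at most $C(1+\sqrt h\,w)$. Hence
$$\begin{aligned}Q|x|^2&=|x|^2+2dh+2h\,x\cdot b(x)+2h\,\mathbb E[\delta\cdot(x+B_h)]+h^2\mathbb E|b(Z_{\tau h})|^2\\&\le(1-2\mu h)|x|^2+Ch(d+w+\sqrt h\,w^2).\end{aligned}$$
Apply Young's inequality and take $h_0$ small. ∎

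**Lemma 4.2.** *Put $P^0=S$ and $P^1=P$. For $\theta\in\{0,1\}$,*
$$\Big|(Q-P^\theta_h)g-\int_0^h(H_s^\ell-\theta P_s)(r\cdot\nabla H_{h-s}g)\,ds\Big|\le Ch^2\bar w\,[g].\tag{4.1}$$
*For bounded Borel $g$,*
$$|(Q-P_h)g|\le Ch\Lambda\,\bar w\,\|g\|_\infty.\tag{4.2}$$

*Proof.* Fix $x$, and put $v_0=v(x)$ and $\tilde v=v-v_0$. Let $X$ start at $x$, with drift $v+\theta r$ and noise $B$. Itô's formula gives
$$P^\theta_tg(x)=H_tg(x+tv_0)+\int_0^t\mathbb E\big[(\tilde v+\theta r)(X_s)\cdot\nabla H_{t-s}g(X_s+(t-s)v_0)\big]ds.\tag{4.3}$$
Set
$$\phi_s=H_{h-s}g,\quad A_s=x+hv_0+B_s,\quad A_s'=X_s+(h-s)v_0,\quad\beta_s=(\tilde v+r)(Z_s).$$
Then $Qg(x)=h^{-1}\int_0^h\mathbb E\phi_s(A_s+h\beta_s)\,ds$ and $\mathbb E\phi_s(A_s)=H_hg(x+hv_0)$. Therefore $(Q-P_h^\theta)g(x)=\int_0^h(J_1+J_2+J_3)\,ds$, where
$$\begin{aligned}J_1&=h^{-1}\mathbb E[\phi_s(A_s+h\beta_s)-\phi_s(A_s)-h\beta_s\cdot\nabla\phi_s(A_s)],\\J_2&=\mathbb E[\tilde v(Z_s)\cdot\nabla\phi_s(A_s)-\tilde v(X_s)\cdot\nabla\phi_s(A_s')],\\J_3&=\mathbb E[r(Z_s)\cdot\nabla\phi_s(A_s)-\theta r(X_s)\cdot\nabla\phi_s(A_s')].\end{aligned}$$
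By (2.1), the following bounds hold in $L^2$:

- $\tilde v(Z_s)$ and $\tilde v(X_s)$ are at most $C\sqrt h\,w$;
- $Z_s-X_s$, $A_s-Z_s$ and $A'_s-X_s$ are at most $Chw$;
- $A_s'-A_s=\int_0^s(\tilde v+\theta r)(X_u)\,du$ is at most $Ch(1+\sqrt h\,w)$.

Taylor's formula now gives
$$|J_1|+|J_2|+\big|J_3-(H_s^\ell-\theta P_s)(r\cdot\nabla\phi_s)(x)\big|\le Ch\bar w\,[\phi_s].\tag{4.4}$$
Since $[\phi_s]\le[g]$, this proves (4.1).

For (4.2), take $\theta=1$ and $|g|\le1$, and write $u=h-s$. Then $\|\nabla\phi_s\|_\infty\le Cu^{-1/2}$ and $[\phi_s]\le C/u$. For $u\le h^2$ we use $|J_i|\le Cwu^{-1/2}$, which integrates to $Chw$. For $u\ge h^2$ we use (4.4) and the bound $\|\delta_x(H^\ell_s-P_s)\|_{TV}\le C\sqrt h\,w$, which follows from (2.2) and (2.4). The integrand is then at most $Ch\bar w/u+Cw\sqrt{h/u}$, and its integral is at most $Ch\Lambda\bar w$. ∎

### 4.2 Two cancellation estimates

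The first estimate is where the gradient structure enters.

**Lemma 4.3.** *Let $a\in\{r,b\}$, $u>0$ and $B=B_u$. For a continuous vector field $F$ of polynomial growth,*
$$\begin{aligned}\pi\big(a\cdot\nabla H_u(a\cdot F)\big)={}&\frac1{2u}\mathbb E\int\pi(x)\,(a(x)\cdot B)\;a(x+B)\cdot\big(F(x+B)-F(x)\big)dx\\&-\frac1{4u}\mathbb E\int B\cdot\big((\pi F)(x+B)-(\pi F)(x)\big)\;a(x)\cdot a(x+B)\,dx.\end{aligned}\tag{4.5}$$
*In particular, uniformly in $u$,*
$$\big|\pi\big(r\cdot\nabla H_u(r\cdot\nabla g)\big)\big|\le C\sqrt d\,[g].\tag{4.6}$$

*Proof.* Use $\nabla H_u\psi(x)=(2u)^{-1}\mathbb E[B\,\psi(x+B)]$ and write $F(x+B)=(F(x+B)-F(x))+F(x)$. The first part gives the first line of (4.5).

The matrix $(2u)^{-1}\mathbb E[B\otimes a(x+B)]=\nabla H_ua(x)$ is symmetric, because $a$ is a gradient. The second part therefore equals
$$\frac1{2u}\mathbb E\int B\cdot(\pi F)(x)\;a(x)\cdot a(x+B)\,dx.$$
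Averaging this with its image under $(x,B)\mapsto(x+B,-B)$ gives the second line.

Now take $a=r$ and $F=\nabla g$. Since $\mathbb E(r(x)\cdot B)^2\le2uG^2$ and $\mathbb E|B|^2=2ud$, the first line is at most $G^2\sqrt d\,[g]$ in absolute value. In the second line, write the increment as an integral along the segment and translate $x$. This bounds it by
$$\frac{G^2}{4u}\int\mathbb E\big|B^{\mathsf T}\nabla(\pi F)(x)B\big|\,dx.$$
The singular value decomposition gives $\mathbb E|B^{\mathsf T}AB|\le2u\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Also $\nabla(\pi F)=\pi(\nabla F+F\otimes b)$ has nuclear norm at most $\pi(\sqrt d\,|\nabla F|+|F||b|)$. As $\pi(|b|)\le C\sqrt d$, (4.6) follows. ∎

The second estimate is needed because RSLMC has no drift in its predictor.

**Lemma 4.4.** *For $k\ge n_1$ and $0<s\le h$, $\ \|\nu_k(H_s-S_s)\|_{TV}\le C\sqrt d\,h\Lambda$.*

*Proof.* Let $|\psi|\le1$, $0<u\le h$ and $0<t\le2$. Put $v_a=S_av$ and $D_a=S_aH_u\psi$. Differentiating $a\mapsto S_{t-a}(v_a\cdot\nabla D_a)$ gives
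$$S_t(v\cdot\nabla H_u\psi)=v_t\cdot\nabla D_t+\int_0^tS_{t-a}\big(2\nabla v_a:\nabla^2D_a-v_a\cdot\nabla v\,\nabla D_a\big)da.$$
By (2.1) and Lemma 2.2,
$$|v_a|\le Cw,\quad|\nabla v_a|\le C\sqrt d,\quad|\nabla D_a|\le Ca^{-1/2},\quad|\nabla^2D_a|\le C\min\{a^{-1},(au)^{-1/2}\}.$$
Hence $|S_t(v\cdot\nabla H_u\psi)|\le Cw\,(t^{-1/2}+\log(1/u))$.

Let $\gamma=(H_s-S_s)\psi$. Integrating over $u$ with (2.4), and then applying (2.2) to $S_{t/2}S_{t/2}\gamma$, we obtain
$$|S_t\gamma|\le Chw\,(t^{-1/2}+\Lambda),\qquad|\nabla S_t\gamma|\le Chw\,(t^{-1}+\Lambda t^{-1/2}).\tag{4.7}$$
Now telescope:
$$\nu_k(\gamma)=\nu_{k-n_1}(S_{n_1h}\gamma)+\sum_{j=0}^{n_1-1}\nu_{k-1-j}(Q-S_h)S_{jh}\gamma.$$
The first term is at most $C\sqrt d\,h\Lambda$ by (4.7).

For $j\ge1$, use (4.1) with $\theta=0$, the bound $[S_{jh}\gamma]\le C/(jh)$, and (4.7). The $j$-th term is at most $C\sqrt d\,h^2((jh)^{-1}+\Lambda(jh)^{-1/2})$. These terms sum to at most $C\sqrt d\,h\Lambda$.

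For $j=0$, split $Q-S_h=(Q-P_h)+(P_h-S_h)$. Estimate (4.2) handles the first part. By (2.4) and (2.2), $|\gamma|\le C\sqrt h\,w$, and the same two formulas then give $|(P_h-S_h)\gamma|\le Chw$. ∎

### 4.3 Proof of Theorem 3.1

**Lemma 4.5.** *Let $k\ge n_1$, $0<s\le h$ and $\psi=r\cdot\nabla g$. Then*
$$|\nu_k(H_s^\ell-P_s)\psi|\le C\sqrt d\,h\big([g]+\Lambda\|\nabla g\|_\infty\big)+C\sqrt h\,e_k\|\nabla g\|_\infty.$$

*Proof.* Split $H_s^\ell-P_s=(S_s-P_s)+(H_s^\ell-S_s)$.

By (2.4), $\|(S_s-P_s)\psi\|_\infty\le C\sqrt h\,\|\psi\|_\infty$. So replacing $\nu_k$ by $\pi$ in the first part costs $C\sqrt h\,e_k\|\psi\|_\infty$. Invariance of $\pi$ gives
$$\pi(S_s-P_s)\psi=-\int_0^s\pi(r\cdot\nabla S_u\psi)\,du.$$
By (2.4) and (2.2),
$$|\nabla(S_u-H_u)\psi|\le Cw\|\psi\|_\infty\int_0^u(u-a)^{-1/2}a^{-1/2}da\le Cw\|\psi\|_\infty.$$
Together with (4.6), this yields $|\pi(S_s-P_s)\psi|\le C\sqrt d\,h[g]$.

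For $\ell=0$, Lemma 4.4 bounds the second part. For $\ell=1$ we have $H_s^1\psi(x)=H_s\psi(x+sb(x))$, and (2.3) gives
$$\big|H_s^1\psi(x)-H_s\psi(x+sv(x))-s\,r(x)\cdot\nabla H_s\psi(x)\big|\le Chw\|\psi\|_\infty.$$
Formula (4.3) with $\theta=0$ gives $|H_s\psi(x+sv(x))-S_s\psi(x)|\le Chw\|\psi\|_\infty$. The remaining function $s\,r\cdot\nabla H_s\psi$ is bounded by $C\sqrt h\,\|\psi\|_\infty$, so we may again replace $\nu_k$ by $\pi$ and apply (4.6). ∎

*Proof of Theorem 3.1.* Let $|f|\le1$, $1\le N\le\lceil\rho\Lambda/(2h)\rceil$ and $n\ge N+n_1$. Then
$$\nu_n(f)-\pi(f)=(\nu_{n-N}P_{Nh}-\pi)(f)+\sum_{j=0}^{N-1}\nu_{n-1-j}(Q-P_h)P_{jh}f.$$
Proposition 2.1 bounds the first term by $C\sqrt d\,e^{-2Nh/\rho}$. Estimate (4.2) bounds the term $j=0$ by $C\sqrt d\,h\Lambda$.

For $j\ge1$, put $g_j=S_{h^5}P_{jh}f$ and $t_j=\min\{jh,1\}$. By (2.5), (2.2) and (2.1),
$$\|\nabla g_j\|_\infty\le Ct_j^{-1/2},\qquad|g_j-P_{jh}f|\le Ch^2w.$$
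Apply the identity in (2.5), with $t=t_j$, to $P_{jh-t_j}f$. Then (2.3) gives
$$\|\nabla^2g_j\|_\infty\le\frac C{t_j}+C\int_0^{t_j}\frac{du}{(h^5+t_j-u)\sqrt u}\le\frac C{t_j}+\frac{C\Lambda}{\sqrt{t_j}}.$$
Since $Nh\le C\Lambda$, we get $h\sum_j\|\nabla g_j\|_\infty\le C\Lambda$ and $h\sum_j[g_j]\le C\Lambda^2$.

Replace $P_{jh}f$ by $g_j$, at total cost $C\sqrt d\,h\Lambda$. Apply (4.1) with $\theta=1$, and apply Lemma 4.5 to $H_{h-s}g_j$. Taking the supremum over $f$ gives
$$e_n\le C\sqrt d\,\big(e^{-2Nh/\rho}+h\Lambda^2\big)+C\sqrt h\,\Lambda\max_{n-N\le k<n}e_k.$$
If $n\ge2N+n_1$, the same inequality applies to each $e_k$ on the right. Using $e_k\le2$ and $\sqrt h\,\Lambda\le1$, we obtain
$$e_n\le C\sqrt d\,(e^{-2Nh/\rho}+h\Lambda^2).$$
Choose $N=\min\{\lfloor(n-n_1)/2\rfloor,\lceil\rho\Lambda/(2h)\rceil\}$, so that $e^{-2Nh/\rho}\le h+Ce^{-nh/\rho}$. This proves the theorem for $n\ge n_1+2$. For smaller $n$ it follows from $e_n\le2$. ∎

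## 5 Proofs for the modified potential and the lower bound

In Sections 5.1 and 5.2, $\ell=0$ and constants may depend on $U,d,q,\varepsilon$. We write $\Phi=O_*(a)$ if $|\Phi|\le Caw^k$, with $C,k$ independent of $h$ and of the test function. Put $p=q/(q-1)$ and $\Omega=\omega_q(\sqrt h)+h^{1/2-\varepsilon}$.

### 5.1 Auxiliary estimates

**Lemma 5.1.** *For small $h$, $Q$ has a unique invariant law $\pi_h$, and $\|\delta_xQ^n-\pi_h\|_{TV}\le Cw(x)^2e^{-cnh}$ with $c>0$ independent of $h$. For each $k$ and all small $h$,*
$$|\pi_h-\pi|(w^k)\le C_kh^{1-\varepsilon}.\tag{5.1}$$

*Proof.* We use Harris' theorem in the following form [17]. Suppose that $K|x|^2\le\frac12|x|^2+K_0$, and that $\|\delta_xK-\delta_yK\|_{TV}\le1$ whenever $|x|^2,|y|^2\le8K_0$. Then $K$ has a unique invariant law, and $\delta_xK^m$ is within $C(1+|x|^2)e^{-cm}$ of it, where $C,c$ depend only on $K_0$.

By Lemma 4.1 and Theorem 3.1, this applies to $K=Q^{\lceil T/h\rceil}$ for a large fixed $T$ and all small $h$. The first assertion follows.

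The increment $\eta=Y_1-x$ satisfies $x\cdot\mathbb E\eta\le-\frac\mu2h|x|^2+Ch$, and its $L^{2m}$ norm is at most $C_m\sqrt h(1+\sqrt h|x|)$. Taylor's formula gives $Q|x|^{2m}\le(1-ch)|x|^{2m}+C_mh$ for small $h$. So each moment of $\pi_h$ stays bounded as $h\to0$. Theorem 3.1 and Hölder's inequality give (5.1). ∎

We need two more estimates. First, (2.4) shows that
$$\Phi=O_*(1),\ s\le h\quad\Longrightarrow\quad(H_s-P_s)\Phi=O_*(\sqrt h).\tag{5.2}$$
Second, for $\lambda\ge1$ and $|z|,|z'|\le\lambda\sqrt h$,
$$\int w^k\Big(|\pi(x+z)-\pi(x)|+\pi(x+z')\,|b(x+z)-b(x)|\Big)|\Phi(x)|\,dx\le Ce^{C\lambda}\,\Omega\,\|\Phi\|_p.\tag{5.3}$$
Indeed, splitting $z$ into $\lceil\lambda\rceil$ equal parts gives $\|b(\cdot+z)-b\|_q\le Ce^{C\lambda}\omega_q(\sqrt h)$. Then (5.3) follows from $\nabla\pi=\pi b$, the Gaussian decay of $\pi$, and Hölder's inequality.

Thus, in an integral against $\Phi$, the arguments of $\pi$ and $b$ may be shifted by $O(\sqrt h)$ at cost $C\Omega\|\Phi\|_p$. Random shifts $\theta B_u$ with $|\theta|\le1$ and $u\le h$ are also allowed, even with a weight $|B_u|^2/u$, because $|B_u|/\sqrt u$ has all exponential moments.

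### 5.2 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Let $|f|\le2$ and $\pi(f)=0$. We show that, uniformly in $f$,
$$\pi_h(f)=-\tfrac h4\,\pi(|b|^2f)+O(h\Omega).\tag{5.4}$$
This suffices, since $\hat\pi_h(f)=-\frac h4\pi(|b|^2f)+O(h^2)$.

*Step 1: the Poisson equation.* Let $g=h\sum_{j\ge0}P_{jh}f$, so that $(I-P_h)g=hf$. Proposition 2.1 and (2.5) give $g=O_*(1)$ and $\nabla(g-hf)=O_*(1)$. Hence
$$\psi_s:=b\cdot\nabla H_{h-s}g=O_*\big(1+h/\sqrt{h-s}\big).$$
By (2.4),
$$(I-H_h)g=h\tilde f,\qquad\tilde f=f+\frac1h\int_0^hP_s\psi_s\,ds=O_*(1).$$
Define $\bar g=h^{-1}\int_0^hH_ug\,du$ and $F=\nabla\bar g$. Then $-\Delta\bar g=\tilde f$ exactly.

The interior $W^{2,m}$ estimate for the Laplacian [18, Theorem 9.11] shows that the $W^{2,m}$ norm of $\bar g$ on the ball of radius two about $x$ is $O_*(1)$, for every $m<\infty$. Morrey's inequality and the maximal theorem then give
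$$|F(x+z)-F(x)|\le C|z|^{1-\varepsilon}(w(x)+|z|)^k,\qquad\|F\|_p+\|\nabla F\|_p+\|M\|_p\le C,\tag{5.5}$$
where $M(x)=\sup_{0<|z|\le1}|F(x+z)-F(x)|/|z|$.

Taking Fourier transforms gives $g-\bar g=h\,\varphi(-h\Delta)\tilde f$, where $\varphi(y)=(1-e^{-y})^{-1}-y^{-1}$. This function satisfies
$$\varphi(y)=1-\int_0^1e^{-ty}dt+e^{-y}\varphi(y),$$
and $e^{-|\xi|^2}\varphi(|\xi|^2)$ is a Schwartz function. So $\varphi(-h\Delta)$ is convolution with a rescaled finite measure having all moments. It follows that
$$g-\bar g=O_*(h),\qquad\|\nabla H_ug-F\|_p\le Ch/\sqrt u\quad(0<u\le h).\tag{5.6}$$

Let $\mathcal K\phi(x)=\phi(x+hb(x))-\phi(x)-hb(x)\cdot\nabla\phi(x)$. The definition of RSLMC reads
$$Qg=H_hg+\int_0^hH_s\psi_s\,ds+\frac1h\int_0^hH_s\mathcal KH_{h-s}g\,ds.$$
Invariance of $\pi_h$ gives $h\pi_h(f)=\pi_h(Q-P_h)g=I_1+I_2$, where
$$I_1=\frac1h\int_0^h\pi_hH_s(\mathcal KH_{h-s}g)\,ds,\qquad I_2=\int_0^h\pi_h(H_s-P_s)\psi_s\,ds.$$

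*Step 2: the term $I_1$.* By (5.5) and (5.6),
$$\mathcal KH_ug=O_*\big(h^{2-\varepsilon}+h\min\{h/\sqrt u,\ h^2/u\}\big).$$
The average of this bound over $u\in(0,h)$ is $O_*(h^{2-\varepsilon})$. By (5.1) and (5.2), replacing $\pi_hH_s$ by $\pi$ costs $O(h^{5/2-\varepsilon})$. Hence $I_1=\pi(\mathcal K\bar g)+O(h^2\Omega)$.

Write $D(x,z)=\bar g(x+z)-\bar g(x)-z\cdot F(x)$. For $|z|,|z'|\le1$,
$$|D(x,z)-D(x,z')|\le|z-z'|\,(|z|+|z'|)\,M(x).$$
Let $\zeta/\sqrt h$ have a fixed smooth density supported in the unit ball. In $\int\pi(x)D(x,hb(x))\,dx$, replace $\pi(x)$ and $b(x)$ by $\pi(x-\zeta)$ and $b(x-\zeta)$. By (5.3) this costs $O(h^2\Omega)$. The region $|x|\ge c/h$, where $h|b|$ may exceed one, is negligible by Gaussian decay.

After translating $x$ and averaging over $\zeta$, the integral becomes $\pi(\mathcal K\tilde g)$ with $\tilde g=\mathbb E\,\bar g(\cdot+\zeta)$. By (5.5), $\nabla^3\tilde g=O_*(h^{-1/2-\varepsilon})$. Taylor's formula gives
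$$\pi(\mathcal K\tilde g)=\tfrac{h^2}2\,\pi(b^{\mathsf T}\nabla^2\tilde g\,b)+O(h^{5/2-\varepsilon}).$$
Undoing the mollification with (5.3), we arrive at
$$I_1=\tfrac{h^2}2\,\pi(b^{\mathsf T}\nabla F\,b)+O(h^2\Omega).\tag{5.7}$$

*Step 3: the term $I_2$.* By (5.1) and (5.2), replacing $\pi_h$ by $\pi$ costs $O(h^{5/2-\varepsilon})$. Since $\mathbb EB_s=0$, the density of $\pi(H_s-P_s)=\pi H_s-\pi$ is
$$\mathbb E\int_0^1B_s\cdot\big((\pi b)(x+\theta B_s)-(\pi b)(x)\big)d\theta.$$
By (5.3) and (5.6), replacing $\psi_s$ by $b\cdot F$ therefore costs at most $C\sqrt h\,\Omega\int_0^hh\,u^{-1/2}du=O(h^2\Omega)$. Now (2.4) gives
$$I_2=-\int_0^h\!\!\int_0^s\pi\big(b\cdot\nabla H_u(b\cdot F)\big)\,du\,ds+O(h^2\Omega).$$
Apply (4.5) with $a=b$. Write both increments as integrals along $x+\theta B$, and translate $x$ so that $F$ and $\nabla F$ are evaluated at $x$. Remove the remaining shifts by (5.3). Since $\mathbb E[B\otimes B]=2uI$,
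$$\pi\big(b\cdot\nabla H_u(b\cdot F)\big)=\pi(b^{\mathsf T}\nabla F\,b)-\tfrac12\pi\big(|b|^2(\Delta\bar g+b\cdot F)\big)+O(\Omega).$$
After integration in $u$ and $s$, the first term cancels (5.7). Thus
$$h\,\pi_h(f)=\tfrac{h^2}4\,\pi\big(|b|^2(\Delta\bar g+b\cdot F)\big)+O(h^2\Omega).$$

*Step 4: identification.* We have
$$\Delta\bar g+b\cdot F=-f+\frac1h\int_0^h(b\cdot F-P_s\psi_s)\,ds.$$
Integrate the last term against $\pi|b|^2$. Replacing $P_s$ by $H_s$, and then $\psi_s$ by $b\cdot F$, costs $O(\sqrt h)$ by (5.2) and (5.6). Moving $H_s$ onto $\pi|b|^2$ and using (5.3) shows that what remains is $O(\Omega)$. This proves (5.4). ∎

*Proof of Corollary 3.4.* The acceptance probability $\alpha$ lies in $[\frac12,1]$, so the map $\eta\mapsto\alpha\eta/\eta(\alpha)$ is $4$-Lipschitz in total variation. The measure $\alpha\hat\pi_h$ is proportional to $\pi\min\{1,2e^{-h|b|^2/4}\}$. The last factor equals one outside a set of $\pi$-measure $O(h^2)$. The error of the accepted sample is therefore at most $4\|\pi_h-\hat\pi_h\|_{TV}+O(h^2)$.

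If $R$ is convex and Lipschitz, its Hessian is a positive semidefinite measure, and integration by parts gives $\int e^{-|x|}\,d\Delta R<\infty$. Hence $\omega_1(\delta)\le C\delta$ for $\delta\le1$. The same holds for a difference of such functions. The increments of $b$ at distance at most one are bounded, so $\omega_q(\delta)\le C\delta^{1/q}$. Taking $q$ close to one gives the stated order.

By Lemma 5.1, $O(\Lambda/h)$ steps bring the chain within $h^2$ of $\pi_h$. The expected number of independent runs before acceptance is at most two. ∎

### 5.3 Proof of Theorem 3.5

For $a_j\ge0$ with $\sum_ja_j\le\frac12$ and frequencies $\xi_j\ge1$, let
$$U(x)=\frac{x^2}2-\log\Big(1+\sum_j\frac{a_j}{\xi_j}\cos\xi_jx\Big).$$
The logarithmic term is $C^1$ and $1$-Lipschitz, and its oscillation is at most $\log3$. So A1 and A2 hold, and A3 holds by the Holley–Stroock perturbation principle. A product of two cosines has positive mean under the standard Gaussian, and a squared cosine has mean at least $\frac12$. Hence
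$$\pi(\cos\xi_jx)\ge a_j/(3\xi_j).\tag{5.8}$$

A law on $[0,1]$ is determined by its Laplace transform. Since $\kappa$ is not uniform, there is $k>0$ such that
$$m:=k^2\Big(\int e^{-k^2(1-t)}\kappa(dt)-\int_0^1e^{-k^2(1-t)}dt\Big)\ne0.$$
Let $\xi=k/\sqrt h$ and $f(x)=\cos\xi x$. Expand $f$ at $x+B_h$ in (3.2). The second-order remainder has expectation $O(hw^2)$. In the first-order term, condition on the path up to time $th$, and use $\xi|Z_{th}-x-B_{th}|\le C\sqrt h\,w$. This gives
$$\widetilde Qf(x)=e^{-k^2}f(x)-\xi h\int e^{-k^2(1-t)}\,\mathbb E\big[b(Z_{th})\sin\xi Z_{th}\big]\,\kappa(dt)+O(hw^2).$$
Integrate against $\pi$. By (2.2) and (2.4),
$$\pi H^\ell_{th}(b\sin\xi x)=\pi(b\sin\xi x)+O(\sqrt h).$$
Integration by parts gives $\pi(b\sin\xi x)=-\xi\,\pi(f)$. Therefore
$$(\pi\widetilde Q-\pi)(f)=m\,\pi(f)+O(h),\tag{5.9}$$
uniformly over the above potentials. On the other hand, for all $\nu$ and $n$,
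$$\|\pi\widetilde Q-\pi\|_{TV}\le\|\nu\widetilde Q^n-\pi\|_{TV}+\|\nu\widetilde Q^{n+1}-\pi\|_{TV}.$$
For assertion 1, take a single term with $a_1=\frac12$ and $\xi_1=k/\sqrt h$. For assertion 2, take $a_j=1/(4j^2)$, $\xi_j=2^j$ and $h=k^24^{-j}$. Both then follow from (5.8) and (5.9). ∎

## 6 Examples

**Gaussian target.** For $U=|x|^2/2$, the limit (3.1) equals $\frac14\mathbb E|\chi_d^2-d|$, which has order $\sqrt d$. Theorem 3.1 is therefore sharp for RSLMC up to the logarithms. As a check on the coefficient $\frac14$, the exact stationary variance per coordinate is $(2-2h+h^2)/(2-h)$, while that of $\hat\pi_h$ is $(1+h/2)^{-1}$. Both equal $1-h/2+O(h^2)$.

**Sparsity penalties.** For $R(x)=\lambda\sum_i|x_i|$ or a total variation penalty, Corollary 3.4 gives every order below $3/2$. Here $G$ grows with $d$, so Theorem 3.1 gives the order in $h$ but not the factor $\sqrt d$.

**The gradient structure is needed.** Let $\xi=h^{-1/2}$, and run RSLMC on $\mathbb R^2$ with the non-gradient drift
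$$b(x)=(-x_1+\sin\xi x_1,\ -x_2+\cos\xi x_1).$$
The first coordinate is a Langevin diffusion with potential $x_1^2/2+\xi^{-1}\cos\xi x_1$. Under its invariant law, $\cos\xi x_1$ has mean $-\sqrt h/2+O(h)$. This is also the stationary mean of $x_2$ for the diffusion.

For the scheme, the stationary mean of $x_2$ is $\int_0^1e^{-t}dt=1-e^{-1}$ times that of $\cos\xi x_1$. Theorem 3.1, applied to the first coordinate, shows that the two means of $x_2$ differ by $\sqrt h/(2e)+O(h\Lambda^2)$. Both laws have uniformly bounded moments of all orders. So no total variation order above $1/2$ holds uniformly over such drifts.

## 7 Conclusion and future work

The uniform random time makes RSLMC and RLMC first order in total variation, up to logarithms, for discontinuous gradients. No other law of the evaluation times in (3.2) does so. It also makes the leading bias of RSLMC a function of $|\nabla U|^2$ alone.

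We have not determined whether the logarithms in Theorem 3.1 can be removed uniformly in $d$, or how the constant in Theorem 3.3 depends on $d$. It would also be natural to extend both results to the projected schemes of [1] for superlinear gradients.
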